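# The volume of the set of weighted log-extrinsic means on irreducible symmetric cones

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted log-extrinsic means of $n$ points of determinant one in a symmetric cone fill a polytope of the determinant-one hypersurface. We determine how large the invariant volume of this polytope can be. On an irreducible symmetric cone of rank $r\ge 2$, it is at most an explicit constant times $n^{r-1}$, wherever the points are placed, and this order is attained for every $n$ at least equal to the dimension of the cone. For Lorentz cones we recover the linear bound of Benjamini and Eldan on hyperbolic polytopes. In rank three or more, no linear bound holds. We also find the order of the expected volume for Wishart samples that are nonsingular or of rank one, and the order of the number of points needed for their weighted means to carry a fixed proportion of a widely spread extrinsic Gaussian.

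**Keywords:** Symmetric cone; log-extrinsic mean; convex hull; invariant volume; Wishart distribution; perfect form

## 1 Introduction

Interpolation, kernel regression and dictionary coding of manifold-valued data return weighted means of finitely many reference points. The set of these means contains everything such a method can output, so it is natural to ask how large it can be. In a Euclidean space there is no limit, since a simplex can have any volume. In a hyperbolic space, Benjamini and Eldan (2012) proved that the convex hull of $n$ points has volume at most linear in $n$.

Chevallier and Nielsen (2024) introduced an explicit equivariant mean on an irreducible symmetric cone $\mathcal C$, such as a cone of positive definite matrices. Let $r\ge2$ be the rank of $\mathcal C$, $N$ its dimension and $\mathcal S$ its determinant-one hypersurface. For points $x_i\in\mathcal S$ and weights $t_i$, their log-extrinsic mean reduces to the extrinsic mean

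$$E\Big(\sum_i t_i\delta_{x_i}\Big)=\frac{\sum_i t_ix_i}{\det\big(\sum_i t_ix_i\big)^{1/r}} .$$

We call the set of these points, as the weights vary, the *extrinsic hull* of $x_1,\dots,x_n$. On a Lorentz cone it is the hyperbolic convex hull. In higher rank it is in general not geodesically convex, and $\mathcal S$ contains Euclidean flats of dimension $r-1\geq 2$.

Our main result is that, for $n\ge N$,

$$\sup_{x_1,\dots,x_n\in\mathcal S}\operatorname{Vol}\big(\operatorname{Hull}(x_1,\dots,x_n)\big)\asymp n^{r-1}, \tag{1}$$

with constants depending only on the cone. The exponent depends on the rank alone. For example, it equals 2 for real, complex, quaternionic and octonionic $3\times3$ matrices, although $\mathcal S$ has dimension 5, 8, 14 and 26 respectively.

The earlier work in higher rank that we know of concerns simplices, or the finiteness of a single integral. Savage (1982) sought a uniform bound on the volume of projective simplices of real positive definite matrices. Bucher-Karlsson (2007) found a gap in his argument and settled the $3\times3$ case. See also Tamburelli (2026) for simplices in convex projective domains, and Brown (2023) and Du (2024) for finiteness results on polytopes with vertices on the boundary.

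A uniform bound for simplices, combined with the upper bound theorem of McMullen (1970), bounds the volume of a hull by $O(n^{\lfloor (N-1)/2\rfloor})$. This exponent happens to be correct for real $3\times3$ matrices. For real $20\times20$ matrices it is 104, while the true exponent is 19. We know of no earlier superlinear lower bound.

Two ideas come from elsewhere. Sharing a polytope among its vertices and integrating in polar coordinates around each of them is the strategy of Benjamini and Eldan (2012). The exponent was suggested by a theorem of Speyer (2008): a tropical linear space of rank $r$ on $n$ elements has at most $\binom{n-2}{r-1}$ vertices. These spaces describe hulls in affine buildings, see Joswig et al. (2007), and Eq. 1 can be read as an Archimedean counterpart. Our proof uses neither result. Its main step is a splitting of the hull into pieces that project to cones of rank $r-1$ with fibers of uniformly bounded hyperbolic volume.

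The paper is organized as follows.

Section 2 defines extrinsic hulls and their volume, and states the main theorem.

Section 3 proves the upper bound by induction on the rank.

Section 4 studies hulls of Wishart samples. Samples of rank one give the lower bound in Eq. 1.

Section 5 draws consequences for log-extrinsic means on the whole cone, for infinite data sets, for extrinsic Gaussians and for perfect quadratic forms.

Section 6 lists open problems. Background on Jordan algebras and three technical proofs are in the appendix.

## 2 Extrinsic hulls

The facts on symmetric cones that we use are collected in appendix 7.1. Throughout, $\mathcal C$ is the cone of a simple Euclidean Jordan algebra $V$ of rank $r\ge2$, with unit $o$ and inner product $\langle x,y\rangle=\operatorname{tr}(xy)$. Write $a\geq 1$ for the Peirce constant and set

$$q=a(r-1),\qquad N=\dim V=r\Big(1+\frac q2\Big).$$

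For real, complex, quaternionic and octonionic matrices, $a=1,2,4,8$. For the Lorentz cone $L(m)$, $r=2$ and $a=m-2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\mathcal C$, and on the parameters $p$ and $\alpha$ when these occur.

Let $\pi(x)=x/\det(x)^{1/r}$ and $H(x)=\log\det x$. Let $G(\mathcal C)$ be the group of linear automorphisms of $\mathcal C$, and $G(\mathcal S)$ the subgroup preserving $\mathcal S$. The log-extrinsic mean of a finitely supported probability measure $\mu$ on $\mathcal C$ is the point $L(\mu)$ determined by

$$\pi(L(\mu))=\pi\Big(\int\pi(x)\,d\mu\Big),\qquad H(L(\mu))=\int H\,d\mu .$$

**Definition 1.** For $x_1,\dots,x_n\in\overline{\mathcal C}$, let $\operatorname{cone}(x_1,\dots,x_n)$ be the set of their nonnegative combinations, and let
$$\operatorname{Hull}(x_1,\dots,x_n)=\mathcal S\cap\operatorname{cone}(x_1,\dots,x_n).$$

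When the $x_i$ lie in $\mathcal S$, this is the set of their weighted log-extrinsic means. Boundary points are allowed because the proofs need them.

The measure $d^*y=\det(y)^{-1-q/2}dy$ on $\mathcal C$ is $G(\mathcal C)$-invariant. Writing $y=e^tx$ with $x\in\mathcal S$, it factors as $dt\,d\!\operatorname{Vol}(x)$, which defines a $G(\mathcal S)$-invariant measure $\operatorname{Vol}$ on $\mathcal S$. This measure is $N$ times the measure $v_{\mathcal S}$ of Chevallier and Nielsen (2024), and $\sqrt r$ times the Riemannian volume of the invariant metric that equals $\langle\cdot,\cdot\rangle$ at $o$.

For a Borel set $\mathcal K\subset V$ stable under positive scalings, write $\operatorname{Vol}(\mathcal K)=\operatorname{Vol}(\mathcal K\cap\mathcal S)$. By Fubini's theorem,

$$\operatorname{Vol}(\mathcal K)=\int_{\{y\in\mathcal K\cap\mathcal C\,:\;0\le\log\ell(y)\le1\}}d^*y \tag{2}$$

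for *any* continuous function $\ell:\mathcal C\to\mathbb R_{>0}$ homogeneous of degree one. The same definition applies to the rank-one cone $\mathbb R_{>0}$, whose total volume is 1.

Define

$$\kappa_j=\frac{2\,(2\pi j)^{aj/2}}{\Gamma(1+aj/2)}\int_0^1t^{aj/2-1}(2-t)^{-aj/2}\,dt,\qquad \kappa=\kappa_1\cdots\kappa_{r-1}.$$

The integral in $\kappa_j$ is at most $2/(aj)$.

**Theorem 1.** *Let $\mathcal C$ be an irreducible symmetric cone of rank $r\ge2$.*

1. *For all $x_1,\dots,x_n\in\overline{\mathcal C}$,*
$$\operatorname{Vol}\big(\operatorname{Hull}(x_1,\dots,x_n)\big)\le\kappa\,(r-1)^{r-1}\,n^{r-1}.$$
2. *For every $n\ge N$, there are $x_1,\dots,x_n\in\mathcal S$ with* $\operatorname{Vol}\big(\operatorname{Hull}(x_1,\dots,x_n)\big)\gtrsim n^{r-1}$.

The two points are proved in sections 3 and 4. The restriction $n\ge N$ is necessary, since fewer points span a proper subspace of $V$. Irreducibility cannot be dropped either: in $\mathbb R_{>0}^2$, the hull of two points can be arbitrarily long.

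For $\mathcal C=L(3)$, the measure $\operatorname{Vol}$ is $2\sqrt2$ times the area in curvature $-1$, and $\kappa=2\sqrt2\,\pi$. The first point then bounds the area by $\pi n$. An ideal $n$-gon has area $\pi(n-2)$, so the constant is optimal in this case.

## 3 The upper bound

### 3.1 A fibration by hyperbolic spaces

Let $c$ be a primitive idempotent and let $V=\mathbb Rc\oplus W\oplus V'$ be its Peirce decomposition. The space $W$ has dimension $q$, and $V'$ is a simple Euclidean Jordan algebra of rank $r-1$. Denote by $\mathcal C'$, $d^*w$ and $\operatorname{Vol}'$ the cone and the measures attached to $V'$, and by $\Pi$ the orthogonal projection onto $V'$.

On $W$ we use the rescaled norm $|\beta|^2=\frac12\langle\beta,\beta\rangle$, while $d\beta$ remains the Lebesgue measure of $\langle\cdot,\cdot\rangle$.

**Lemma 1.** *There is a diffeomorphism $\Phi:\mathcal C'\times W\times\mathbb R_{>0}\to\mathcal C$ such that, for $y=\Phi(w,\beta,s)$ and $\tilde y=\Phi(w,\tilde\beta,\tilde s)$,*

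$$\Pi y=w,\qquad \operatorname{tr}y=\operatorname{tr}w+s+|\beta|^2, \tag{3}$$

$$\langle y^{-1},c\rangle=\frac1s,\qquad \langle y^{-1},\tilde y\rangle=r-1+\frac{\tilde s+|\tilde\beta-\beta|^2}{s}, \tag{4}$$

$$d^*y=s^{-1-q/2}\,ds\,d\beta\,d^*w. \tag{5}$$

The proof is given in appendix 7.2. For real matrices, $s$ is a Schur complement:

$$\Phi(w,\beta,s)=\begin{pmatrix}w&w^{1/2}\beta\\ \beta^Tw^{1/2}&s+|\beta|^2\end{pmatrix}.$$

With $s=h^2$, the measure on a fiber of $\Pi$ is proportional to $h^{-q-1}dh\,d\beta$, the volume element of the hyperbolic half-space of dimension $q+1$. Each fiber thus has infinite volume. The next lemma gives a condition under which a set meets all fibers in uniformly bounded volume.

**Lemma 2.** *Let $R\subset\mathcal C$ be a Borel set, stable under positive scalings, such that*

$$\langle y^{-1},\tilde y\rangle\ge\langle y^{-1},c\rangle\operatorname{tr}\tilde y\qquad\text{for all }y,\tilde y\in R. \tag{6}$$

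*If $\Pi R$ is contained in a closed cone $\mathcal K'\subset V'$, then $\operatorname{Vol}(R)\le\kappa_{r-1}\operatorname{Vol}'(\mathcal K')$.*

*Proof.* Fix $w\in\mathcal C'$ and $\omega\in W$ with $|\omega|=1$, and consider the planar set
$$R_{w,\omega}=\{(t,s)\in\mathbb R_{>0}^2:\ \Phi(w,t\omega,s)\in R\}.$$
Suppose it is nonempty, and let $(t,s)$ and $(\tilde t,\tilde s)$ belong to it. Multiplying Eq. 6 by $s$ and using Eqs. 3 and 4 gives
$$(r-1)s+\tilde s+(\tilde t-t)^2\ge\operatorname{tr}w+\tilde s+\tilde t^{\,2}.$$
Since $\operatorname{tr}w>0$, we obtain $(r-1)s\ge t(2\tilde t-t)$.

Hence the supremum $\rho$ of the first coordinate on $R_{w,\omega}$ is finite, and every point of $R_{w,\omega}$ satisfies
$$0<t\le\rho,\qquad s\ge\frac{t(2\rho-t)}{r-1}.$$
Integrating first in $s$, then substituting $t\to\rho t$,
$$\begin{aligned}\iint_{R_{w,\omega}}t^{q-1}s^{-1-q/2}\,ds\,dt&\le\frac2q(r-1)^{q/2}\int_0^\rho t^{q/2-1}(2\rho-t)^{-q/2}dt\\&=\frac2q(r-1)^{q/2}\int_0^1t^{q/2-1}(2-t)^{-q/2}dt .\end{aligned}$$
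The last expression no longer depends on $\rho$.

In polar coordinates $\beta=t\omega$, we have $d\beta=2^{q/2}t^{q-1}dt\,d\omega$, where $d\omega$ has total mass $q\pi^{q/2}/\Gamma(1+q/2)$. As $q=a(r-1)$, integration in $\omega$ yields
$$\iint_{\{(\beta,s)\,:\,\Phi(w,\beta,s)\in R\}}s^{-1-q/2}\,ds\,d\beta\le\kappa_{r-1}.$$
The left side vanishes if $w\notin\mathcal K'$. Apply Eq. 2 with $\ell(y)=\operatorname{tr}\Pi y$, together with Eq. 5:
$$\operatorname{Vol}(R)\le\kappa_{r-1}\int_{\{w\in\mathcal K'\cap\mathcal C'\,:\;0\le\log\operatorname{tr}w\le1\}}d^*w=\kappa_{r-1}\operatorname{Vol}'(\mathcal K').\qquad\square$$

### 3.2 Induction on the rank

We first treat hulls whose vertices lie on extreme rays.

**Theorem 2.** *If $c_1,\dots,c_m$ are primitive idempotents of $V$, then*
$$\operatorname{Vol}\big(\operatorname{Hull}(c_1,\dots,c_m)\big)\le\kappa\,m^{r-1}.$$

*Proof.* We use induction on $r$ with $a$ fixed. In rank one the bound reads $\operatorname{Vol}\le1$, which is true.

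Let $r\ge2$ and $\mathcal K=\operatorname{cone}(c_1,\dots,c_m)$. The set $\mathcal K\cap\mathcal C$ is covered by the cells
$$R_i=\{y\in\mathcal K\cap\mathcal C:\ \langle y^{-1},c_i\rangle\le\langle y^{-1},c_j\rangle\ \text{ for all } j\},\qquad 1\le i\le m .$$
On $\mathcal S$, these are the Voronoi cells of the Busemann functions $\log\langle y^{-1},c_i\rangle$.

Let $y\in R_i$ and $\tilde y=\sum_jt_jc_j\in\mathcal K$, with $t_j\geq 0$. Since $\operatorname{tr}c_j=1$,
$$\langle y^{-1},\tilde y\rangle=\sum_jt_j\langle y^{-1},c_j\rangle\ge\langle y^{-1},c_i\rangle\operatorname{tr}\tilde y .$$
Hence $R_i$ satisfies Eq. 6 with $c=c_i$.

Let $\Pi$ be the projection attached to $c_i$, and $\mathcal K'=\operatorname{cone}(\Pi c_1,\dots,\Pi c_m)\supset\Pi R_i$. The map $\Pi$ is the limit as $\varepsilon\to0$ of the automorphisms $P(o-c_i+\varepsilon c_i)$, where $P$ is the quadratic representation. Automorphisms preserve the closed set of elements of $\overline{\mathcal C}$ of rank at most one. Each $\Pi c_j$ is therefore a nonnegative multiple of a primitive idempotent of $V'$.

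By induction, $\operatorname{Vol}'(\mathcal K')\le\kappa_1\cdots\kappa_{r-2}\,m^{r-2}$. Lemma 2 gives $\operatorname{Vol}(R_i)\le\kappa\,m^{r-2}$, and we sum over $i$. $\square$

*Proof of the first point of theorem 1.* Let $z=\sum_ix_i$. If $z\notin\mathcal C$, the hull is empty. If all the $x_i$ are multiples of $z$, it has at most one point. Exclude these two cases.

Let $\eta_i\ge0$ be the largest number such that $x_i'=x_i-\eta_iz$ lies in $\overline{\mathcal C}$. Each $x'_i$ is a boundary point, so it has rank at most $r-1$. The $x_i'$ are not all zero and $\overline{\mathcal C}$ is pointed, hence
$$\sum_ix_i'=\Big(1-\sum_i\eta_i\Big)z$$
is a nonzero element of $\overline{\mathcal C}$. It follows that $\sum_i\eta_i<1$ and that $z\in\operatorname{cone}(x_1',\dots,x_n')$. This cone then contains every $x_i=x_i'+\eta_iz$.

By the spectral theorem, it is contained in a cone generated by at most $(r-1)n$ primitive idempotents. Theorem 2 concludes the proof. $\square$

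## 4 Hulls of Wishart samples

Let $\Lambda=\{a/2,\,2a/2,\dots,(r-1)a/2\}\cup\,]q/2,\infty[$. For $p\in\Lambda$, there is a positive measure $\mathcal R_p$ on $\overline{\mathcal C}$, the Riesz measure, such that

$$\int e^{-\langle\theta,x\rangle}d\mathcal R_p(x)=\det(\theta)^{-p},\qquad\theta\in\mathcal C, \tag{7}$$

see Faraut and Korányi (1994), Theorem VII.3.1. Comparing Laplace transforms shows that, for Borel sets $B$,

$$\mathcal R_p(gB)=\det(go)^p\,\mathcal R_p(B),\qquad g\in G(\mathcal C). \tag{8}$$

The Wishart distribution of shape $p$ is $\mathcal W_p=e^{-\operatorname{tr}x}\mathcal R_p$. It is carried by $\mathcal C$ when $p>q/2$, and by elements of rank one when $p=a/2$. Other scale parameters are obtained by applying an element of $G(\mathcal C)$, which does not change the volume of a hull.

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathcal W_p$, and let $\mathcal H_n=\operatorname{Hull}(X_1,\dots,X_n)$.

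**Theorem 3.** *For every $p\in\Lambda$ and $n\ge N$, $\ \mathbb E\operatorname{Vol}(\mathcal H_n)\gtrsim n^{q/(2p)}$. If $p=a/2$ or $p>q/2$, then*
$$\mathbb E\operatorname{Vol}(\mathcal H_n)\asymp n^{q/(2p)} .$$

For real $r\times r$ Wishart matrices with $k$ degrees of freedom, $p=k/2$. The order is then $n^{(r-1)/k}$ when $k=1$ or $k\ge r$. For Lorentz cones, $\mathcal H_n$ is a beta polytope in the sense of Kabluchko et al. (2019), and we claim no novelty in that case.

The proof estimates the probability that a given point is a weighted mean of the sample. For $y\in\mathcal S$, set
$$D(y)=\lambda_{\max}(y)^r\ge1,$$
where $\lambda_{\max}$ is the largest eigenvalue.

**Lemma 3.** *For each $p\in\Lambda$ there is $\delta>0$ such that, for all $n\ge N$ and $y\in\mathcal S$,*
$$\Big(1-e^{-\delta nD(y)^{-p}}\Big)^N\le\mathbb P(y\in\mathcal H_n)\le r^{rp}\,n\,D(y)^{-p}.$$

*Proof.* Let $z=y/\lambda_{\max}(y)$. Then $o-z\in\overline{\mathcal C}$, $\operatorname{tr}z\ge1$ and $\det z=1/D(y)$. Moreover $y\in\mathcal H_n$ if and only if $z\in\operatorname{cone}(X_1,\dots,X_n)$.

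*Upper bound.* If $z=\sum t_iX_i$ with $t_i\ge0$, then
$$\sum_it_i\langle z^{-1},X_i\rangle=r\le r\operatorname{tr}z=\sum_it_i\,r\operatorname{tr}X_i .$$
Some $X_i$ therefore belongs to $B=\{x:\langle z^{-1},x\rangle\le r\operatorname{tr}x\}$. By Eq. 7,
$$\mathcal W_p(B)\le\int e^{-\langle z^{-1},x\rangle/r}\,d\mathcal R_p(x)=r^{rp}\det(z)^p,$$
and a union bound concludes.

*Lower bound.* The support of $\mathcal R_p$ spans $V$. Indeed, if it were orthogonal to $u$, Eq. 7 would give $\det(o+tu)=1$ for small $t$, which forces $u=0$.

Choose a basis $f_1,\dots,f_N$ of $V$ inside the support. Its sum is an interior point of $\overline{\mathcal C}$, and by Eq. 8 the support is $G(\mathcal C)$-invariant. We may thus assume that $\sum_if_i=o$. By continuity, there are neighborhoods $U_i$ of the $f_i$ in $\overline{\mathcal C}$ such that $o\in\operatorname{cone}(u_1,\dots,u_N)$ whenever $u_i\in U_i$ for all $i$. Let $\delta_0=\min_i\mathcal W_p(U_i)>0$.

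Take $g=P(z^{1/2})$. It is self-adjoint and $go=z$, so $\operatorname{tr}(gu)=\langle z,u\rangle\le\operatorname{tr}u$ for $u\in\overline{\mathcal C}$. By Eq. 8,
$$\mathcal W_p(gU_i)=\det(z)^p\int_{U_i}e^{-\langle z,u\rangle}d\mathcal R_p(u)\ge\delta_0\,D(y)^{-p}.$$

Form $N$ disjoint groups of $\lfloor n/N\rfloor\ge n/(2N)$ sample points. If, for each $i$, the $i$-th group has a point in $gU_i$, then $z=go$ lies in the cone generated by the sample. These $N$ events are independent, and each has probability at least $1-\exp(-\delta nD(y)^{-p})$, where $\delta=\delta_0/(2N)$. $\square$

**Lemma 4.** *For $T\ge2$, $\ \operatorname{Vol}\{y\in\mathcal S:D(y)\le T\}\asymp T^{q/2}$.*

The proof is given in appendix 7.3.

*Proof of theorem 3.* By Fubini's theorem,
$$\mathbb E\operatorname{Vol}(\mathcal H_n)=\int_{\mathcal S}\mathbb P(y\in\mathcal H_n)\,d\!\operatorname{Vol}(y).$$
On the set $\{D\le2n^{1/p}\}$, lemma 3 bounds the integrand below by a positive constant. By lemma 4 this set has volume $\gtrsim n^{q/(2p)}$, which gives the lower bound.

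If $p=a/2$, then $q/(2p)=r-1$, and the upper bound is the first point of theorem 1. If $p>q/2$, lemmas 3 and 4 give
$$\mathbb E\operatorname{Vol}(\mathcal H_n)\le\int_0^1\operatorname{Vol}\big\{D\le r^r(n/t)^{1/p}\big\}\,dt\lesssim n^{q/(2p)}\int_0^1t^{-q/(2p)}dt ,$$
and the last integral is finite. $\square$

It remains to move the vertices from the boundary to $\mathcal S$.

**Lemma 5.** *Let $\nu$ be a measure on $\mathcal S$ with a density with respect to $\operatorname{Vol}$. For $x_1,\dots,x_n\in\overline{\mathcal C}$ and $\varepsilon>0$, set $x_i^\varepsilon=\pi(x_i+\varepsilon o)\in\mathcal S$. Then*
$$\liminf_{\varepsilon\to0}\nu\big(\operatorname{Hull}(x_1^\varepsilon,\dots,x_n^\varepsilon)\big)\ge\nu\big(\operatorname{Hull}(x_1,\dots,x_n)\big).$$

*Proof.* Almost every $y\in\operatorname{Hull}(x_1,\dots,x_n)$ lies outside the finitely many proper subspaces spanned by subsets of the $x_i$. By Carathéodory's theorem, such a point has strictly positive coordinates in a basis extracted from the $x_i$. This remains true when the $x_i$ are replaced by $x_i+\varepsilon o$ with $\varepsilon$ small. Fatou's lemma concludes. $\square$

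*Proof of the second point of theorem 1.* By theorem 3 with $p=a/2$, some realization of the sample has a hull of volume $\gtrsim n^{r-1}$. Apply lemma 5 with $\nu=\operatorname{Vol}$. $\square$

## 5 Consequences

### 5.1 Log-extrinsic means on the cone

Equip $\mathcal C$ with the invariant measure equal to the product of $\operatorname{Vol}$ and the Lebesgue measure in the coordinates $(\pi,H)$.

**Corollary 1.** *Let $n\ge2N$ and $\Delta>0$. Among all families of $n$ points of $\mathcal C$ whose log-determinants lie in an interval of length $\Delta$, the supremum of the measure of the set of weighted log-extrinsic means is $\asymp n^{r-1}\Delta$.*

*Proof.* In the coordinates $(\pi,H)$, this set is contained in the product of $\operatorname{Hull}(x_1,\dots,x_n)$ with the interval. This gives the upper bound.

Conversely, take $\lfloor n/2\rfloor$ points $x_i\in\mathcal S$ as in the second point of theorem 1, together with the points $e^{\Delta/r}x_i$, repeating one point if $n$ is odd. Give $x_i$ the weight $(1-u)t_i$ and $e^{\Delta/r}x_i$ the weight $ut_i$. The mean has coordinates $(\pi(\sum t_ix_i),u\Delta)$, so the means fill the product of the hull with $[0,\Delta]$. $\square$

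### 5.2 Infinite data sets

For a nonempty set $A\subset\mathcal S$, let $\operatorname{Hull}(A)$ be the intersection of $\mathcal S$ with the closed convex cone generated by $A$. It contains the extrinsic mean of every integrable distribution carried by $A$. Let $A_1$ be the open Riemannian neighborhood of $A$ of radius 1.

Benjamini and Eldan (2012) deduced from their bound that the hull of $A_1$ in a hyperbolic space has volume $\lesssim\operatorname{Vol}(A_1)$. Their covering argument now gives the sharp statement in every rank.

**Corollary 2.** *For every nonempty $A\subset\mathcal S$, $\ \operatorname{Vol}(\operatorname{Hull}(A_1))\lesssim\operatorname{Vol}(A_1)^{r-1}$. The exponent cannot be lowered.*

*Proof.* Assume that $\operatorname{Vol}(A_1)$ is finite. A maximal 2-separated subset of $A$ has $n\lesssim\operatorname{Vol}(A_1)$ points, because the open unit balls around them are disjoint and contained in $A_1$. The balls of radius 3 around these points cover $A_1$.

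By compactness, the closed ball of radius 3 around $o$ lies in the hull of finitely many points of $\mathcal S$, say $m_0$. By equivariance, so does every ball of radius 3. Hence $\operatorname{Hull}(A_1)$ lies in the hull of $m_0n$ points, and theorem 1 applies.

For sharpness, let $A$ consist of the $n$ points given by the second point of theorem 1. Then $\operatorname{Vol}(A_1)\lesssim n$, while $\operatorname{Vol}(\operatorname{Hull}(A_1))\gtrsim n^{r-1}$. $\square$

### 5.3 Extrinsic Gaussians

For $\theta\in\mathcal C$, the extrinsic Gaussian $\gamma_\theta$ of Chevallier and Nielsen (2024) is the probability measure on $\mathcal S$ with density proportional to $e^{-\langle\theta,y\rangle}$. It spreads out as $\det\theta\to0$.

For $0<\alpha<1$, let $n_\alpha(\theta)$ be the smallest number of points of $\mathcal S$ whose hull has $\gamma_\theta$-probability at least $\alpha$. It is the size of the smallest dictionary that represents a random observation exactly, as a weighted mean, with probability at least $\alpha$.

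**Theorem 4.** *Fix $0<\alpha<1$. For $\theta\in\mathcal C$ with $\det\theta\le1$,*
$$n_\alpha(\theta)\asymp\det(\theta)^{-a/2}.$$

The proof is given in appendix 7.4. It also shows that a set of probability $\alpha$ has volume $\gtrsim\det(\theta)^{-a(r-1)/2}$. Approximating the observation within distance 1 by its nearest dictionary element, with the same probability, therefore requires $\gtrsim n_\alpha(\theta)^{r-1}$ elements.

### 5.4 Perfect forms

Let $\mathcal C$ be the cone of real positive definite $r\times r$ matrices. The minimal vectors of $Q\in\mathcal C$ are the nonzero $v\in\mathbb Z^r$ that minimize $v^TQv$. The domain of $Q$ is the cone generated by the corresponding matrices $vv^T$, and $Q$ is perfect if its domain has nonempty interior.

By the theory of Voronoi (1908), non-proportional perfect forms have domains with disjoint interiors, and there are finitely many perfect forms up to scaling and the action of $\mathrm{GL}(r,\mathbb Z)$. See Martinet (2003), chapter 7.

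**Corollary 3.** *Fix $r\ge2$. Up to scaling, the number of perfect forms whose minimal vectors all belong to a given set of $n$ integer vectors is $\lesssim n^{r-1}$. The exponent cannot be lowered.*

*Proof.* The group $\mathrm{GL}(r,\mathbb Z)$ acts through $G(\mathcal S)$, so the volumes of perfect domains are bounded below by a positive constant. The domains in question have disjoint interiors and lie in a cone generated by $n$ matrices $vv^T$. Theorem 2 gives the bound.

For sharpness, fix a perfect form $Q$. For $b\in\{1,\dots,m\}^{r-1}$, consider the shear
$$u_b(v)=v+(b_1v_1+\dots+b_{r-1}v_{r-1})\,e_r .$$
The $m^{r-1}$ quadratic forms $Q\circ u_b^{-1}$ are perfect. They are pairwise non-proportional, because they have the same determinant and no nontrivial unipotent matrix preserves a positive definite form. A fixed vector has $O(m)$ images under the $u_b$, so all their minimal vectors belong to a set of $O(m)$ vectors. $\square$

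## 6 Discussion and open problems

Theorem 1 shows that the volume reached by the weighted extrinsic means of $n$ points is bounded independently of the distances between them, and that the rank governs its growth in $n$. Theorem 3 shows that nonsingular Wishart samples stay far below this maximum, since their expected volume is sublinear in $n$.

Three questions remain open. First, we do not know whether the supremum in Eq. 1, divided by $n^{r-1}$, converges when $r\ge3$. The constant of theorem 1 is shown to be optimal only for $L(3)$.

Second, for singular Wishart distributions of rank $k$ with $2\le k\le r-1$, theorem 3 gives the lower bound $n^{(r-1)/k}$. We expect it to be sharp but have not proved it.

Finally, the upper bound relies on the linearity of the extrinsic mean. It would be interesting to know whether the set of weighted Fréchet means obeys a bound with the same exponent.

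## 7 Appendix

### 7.1 Symmetric cones and Jordan algebras

The following facts are in Faraut and Korányi (1994), chapters III, IV and VI.

**Spectral decomposition.** Every $x\in V$ can be written $\sum_{i=1}^r\lambda_ic_i$, where the $c_i$ are orthogonal primitive idempotents, each of trace 1, with sum $o$. The determinant and trace of $x$ are the product and sum of the $\lambda_i$, and its rank is the number of nonzero $\lambda_i$. The cone $\mathcal C$ consists of the elements with positive eigenvalues, and is self-dual. The extreme rays of $\overline{\mathcal C}$ are generated by the primitive idempotents.

**Peirce decomposition.** Such a family $(c_i)$ gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$, with $V_{ii}=\mathbb Rc_i$ and $\dim V_{ij}=a$ for $i<j$. For $c=c_1$, the eigenspaces of the multiplication by $c$ for the eigenvalues $1$, $\frac12$ and $0$ are
$$\mathbb Rc,\qquad W=\bigoplus_{j\ge2}V_{1j},\qquad V'=\bigoplus_{2\le i\le j}V_{ij}.$$
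The algebra $V'$ is simple, of rank $r-1$, with unit $c'=o-c$. If $r\ge3$, its Peirce constant is $a$.

**Automorphisms.** The quadratic representation $P(x):u\mapsto2x(xu)-x^2u$ is self-adjoint and satisfies $P(x)o=x^2$. It belongs to $G(\mathcal C)$ when $x\in\mathcal C$. If $x=\sum\lambda_ic_i$, it acts on $V_{ij}$ as multiplication by $\lambda_i\lambda_j$. In particular $P(c')=\Pi$.

For $g\in G(\mathcal C)$ and $x\in\mathcal C$, we have $\det(gx)=|\operatorname{Det}g|^{r/N}\det x$ and $(gx)^{-1}=(g^*)^{-1}x^{-1}$. Hence
$$\langle(gx)^{-1},gu\rangle=\langle x^{-1},u\rangle,\qquad u\in V. \tag{9}$$

**Frobenius transformations** (Lemma VI.3.1, for the idempotent $c'$). For $z\in W$, there is a unipotent element $\tau(z)\in G(\mathcal C)$ such that, for $w\in V'$, $b\in W$ and $t\in\mathbb R$,
$$\tau(z)(w+b+tc)=w+(b+2zw)+\big(tc+2c(zb)+2c(z(zw))\big). \tag{10}$$

**Integration** (Theorem VI.2.3). The image of the Lebesgue measure of $V$ under the map to the ordered eigenvalues is a constant multiple of $\prod_{i<j}(\lambda_i-\lambda_j)^a\,d\lambda$.

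### 7.2 Proof of lemma 1

For $\beta\in W$ and $s\in\mathbb R$, set
$$Y(\beta,s)=c'+\beta+(s+|\beta|^2)\,c .$$
Let $z,b\in W$. We have $zc'=z/2$. Since $zb\in\mathbb Rc\oplus V'$, we also have
$$c(zb)=\langle zb,c\rangle\,c=\tfrac12\langle z,b\rangle\,c .$$
Eq. 10 then gives
$$\tau(z)c=c,\qquad\tau(z)Y(\beta,s)=Y(\beta+z,s).$$
In particular $Y(\beta,s)=\tau(\beta)(c'+sc)$. This element belongs to $\mathcal C$ if and only if $s>0$, and its determinant is $s$.

For $w\in\mathcal C'$, let $g_w=P(c+w^{1/2})$, and write $\det'$ for the determinant of $V'$. The automorphism $g_w$ fixes $c$, sends $c'$ to $w$, and multiplies Jordan determinants by $\det'w$. It preserves $W$. If $w=\sum_{j\ge2}\lambda_jc_j$, it acts on $V_{1j}$ by $\lambda_j^{1/2}$, so its determinant on $W$ is $(\det'w)^{a/2}$. Define
$$\Phi(w,\beta,s)=g_wY(\beta,s)=w+g_w\beta+(s+|\beta|^2)\,c .$$

This triangular formula defines a diffeomorphism from $\mathcal C'\times W\times\mathbb R$ onto $\Pi^{-1}(\mathcal C')$. The latter set contains $\mathcal C$. Indeed, for $y\in\mathcal C$ and nonzero $u\in\overline{\mathcal C'}$, we have $\langle\Pi y,u\rangle=\langle y,u\rangle>0$, and $\mathcal C'$ is self-dual. The preimage of $\mathcal C$ is $\{s>0\}$. Eq. 3 is read from the formula, since elements of $W$ have trace zero.

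Next, let $g=g_w\tau(\beta)$. Then
$$c=gc,\qquad y=g(c'+sc),\qquad\tilde y=g\,Y(\tilde\beta-\beta,\tilde s).$$
As $(c'+sc)^{-1}=c'+c/s$ and $\operatorname{tr}c'=r-1$, Eq. 9 gives Eq. 4.

Finally, $dy=(\det'w)^{a/2}\,ds\,d\beta\,dw$ and $\det y=s\det'w$. Hence
$$d^*y=s^{-1-q/2}\,ds\,d\beta\;({\det}'w)^{-1-a(r-2)/2}\,dw ,$$
and the last factor is $d^*w$. This is Eq. 5. $\square$

### 7.3 Proof of lemma 4

Use Eq. 2 with $\ell=\lambda_{\max}$ and the integration formula of appendix 7.1. In the variables $\mu_i=\lambda_i/\lambda_1$, we have $D=1/(\mu_2\cdots\mu_r)$. The volume is therefore a constant multiple of
$$J(T)=\int\prod_{i<j}(\mu_i-\mu_j)^a\prod_{i=2}^r\mu_i^{-1-q/2}\,d\mu_2\cdots d\mu_r,$$
where the integral is over $1=\mu_1>\mu_2>\dots>\mu_r>0$ with $\mu_2\cdots\mu_r\ge1/T$.

For the upper bound, the first product is at most $\prod_{i=2}^{r-1}\mu_i^{a(r-i)}$. Integrating over $\mu_r\ge1/(T\mu_2\cdots\mu_{r-1})$ gives
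$$J(T)\le\frac2q\,T^{q/2}\prod_{i=2}^{r-1}\int_0^1\mu_i^{a(r-i)-1}d\mu_i\lesssim T^{q/2}.$$

For the lower bound, suppose first that $T\ge2^{r+3}$. Restrict $(\mu_2,\dots,\mu_{r-1})$ to a fixed compact box with nonempty interior in $\{1>\mu_2>\dots>\mu_{r-1}>\frac12\}$, with no condition if $r=2$. Restrict $\mu_r$ to $[2^r/T,\,2^{r+1}/T]$. On this region $\mu_2\cdots\mu_r\geq 1/T$, the differences $\mu_i-\mu_j$ are bounded below, and the integral in $\mu_r$ is $\gtrsim T^{q/2}$. For $2\le T\le2^{r+3}$, it suffices to note that $J(T)\ge J(2)>0$. $\square$

### 7.4 Proof of theorem 4

A change of variables by an element of $G(\mathcal S)$ reduces the problem to $\theta=to$, where $t=\det(\theta)^{1/r}\le1$. Let
$$Z=\int_{\mathcal S}e^{-t\operatorname{tr}y}\,d\!\operatorname{Vol}(y).$$
On $\{D\le(2/t)^r\}$ we have $t\operatorname{tr}y\le2r$, so lemma 4 gives $Z\gtrsim t^{-rq/2}$. Every Borel set $B\subset\mathcal S$ thus satisfies
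$$\gamma_\theta(B)\lesssim t^{rq/2}\operatorname{Vol}(B).$$
If the hull of $n$ points has probability at least $\alpha$, theorem 1 yields $\alpha\lesssim t^{rq/2}n^{r-1}$. Hence $n\gtrsim t^{-ra/2}=\det(\theta)^{-a/2}$.

For the converse, let $M\ge1$. Split the set $\{t\lambda_{\max}>M\}$ into the shells $\{2^jM<t\lambda_{\max}\le2^{j+1}M\}$, $j\ge0$. Since $\operatorname{tr}y\geq\lambda_{\max}(y)$, lemma 4 and the bound on $Z$ give
$$\gamma_\theta\{t\lambda_{\max}>M\}\lesssim\sum_{j\ge0}e^{-2^jM}\,(2^{j+1}M)^{rq/2}.$$
The right side does not depend on $t$ and tends to 0 as $M\to\infty$. Fix $M$ so that the left side is at most $(1-\alpha)/4$ for all $t\le1$.

Let $\delta$ be the constant of lemma 3 for $p=a/2$. Fix $M'\ge N$ with $(1-e^{-\delta M'})^N\ge1-(1-\alpha)/4$, and set
$$n=\big\lceil M'(M/t)^{ra/2}\big\rceil\lesssim\det(\theta)^{-a/2}.$$
If $t\lambda_{\max}(y)\le M$, then $nD(y)^{-a/2}\ge M'$, so lemma 3 gives $\mathbb P(y\in\mathcal H_n)\ge1-(1-\alpha)/4$. By Fubini's theorem,
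$$\mathbb E\,\gamma_\theta(\mathcal H_n)\ge1-\frac{1-\alpha}2>\alpha .$$
Some realization of the sample therefore has a hull of probability greater than $\alpha$. By lemma 5, so do some $n$ points of $\mathcal S$. $\square$
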